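# AN EXPONENTIAL LOWER BOUND FOR THE GRIGORIADIS–RITTER DECOMPOSITION METHOD WITH THREE COUPLING VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A family of linear programs is constructed on which the decomposition method of Grigoriadis and Ritter, in its standard form and started from the slack basis, needs more than $2^{k/144}$ cycles. The programs have three coupling variables, no coupling constraints, and $k$ blocks of one row and two columns. The method has no pivoting choices on them. The number three is best possible for such blocks, degeneracy aside: with at most two coupling variables, every non-degenerate run ends within $(2k+2)^5$ cycles.

## §1. Introduction

Decomposition methods are intended for programs which fall apart into small blocks once a few coupling constraints or variables are removed. The method of Grigoriadis and Ritter [6], which extends Rosen's partitioning method [9], eliminates a set of basic variables in each block and ignores their sign restrictions. It solves the remaining master problem, imposes a violated restriction in every block that has one, and releases restrictions that have become slack. Finite termination is established in [6], without an estimate of the number of cycles.

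The method is designed for weakly coupled systems. It is therefore natural to ask whether finiteness can be improved to a bound polynomial in the number $k$ of blocks when the block size and the amount of coupling are fixed. Other methods encourage this hope. The multicut method of Birge and Louveaux [2], which retains all its cuts, has an iteration bound linear in $k$ for blocks of fixed size. The programs considered below can even be solved in $O(k)$ arithmetic operations when the number of coupling variables is fixed [12].

This paper shows that no such improvement is possible, and locates the point at which it fails for the smallest non-trivial blocks. We consider linear programs without coupling constraints whose blocks have one row and two columns. With three coupling variables the method can take $2^{\Omega(k)}$ cycles from the slack basis, whatever pivoting strategy is used (Theorem 1). With at most two, every non-degenerate run takes $O(k^5)$ cycles (Theorem 2). Both results concern the algorithm as stated in §3 of [6], where every non-optimal block is treated in every cycle and slack additional constraints are canceled at once.

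Exponential examples for pivoting methods go back to Klee and Minty [8]. For methods which make all improving switches simultaneously, they were given by Schurr and Szabó [11], Friedmann [5] and Fearnley [4]. From [4, 5] we borrow the general idea of keeping the high-order part of a counter occupied with fruitless switches while the low-order part runs. Bach, Disser, Huiberts and Mosis [1] give an exponential bound for all pivot rules of the active-set method, for the maximization of a non-linear convex function. None of these results keeps both the block size and the coupling bounded.

The closest earlier construction known to us is that of Cohen, Jeavons, Kaznatcheev, van Marle and Vazquez Alferez [3]. They obtain an exponentially long ascent in Boolean local search from small gadgets sharing one variable. That ascent is one among many, and they show that one of linear length also exists. Kaznatcheev [7] shows that greedy local search takes linearly many steps when single Boolean variables interact only through a fixed number of others. In our example the problem is a linear program and the long run is forced. We know of no earlier super-polynomial bound for the method of [6] with bounded blocks and bounded coupling.

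The problem is defined in the next section, and the algorithm is specialized to it in section 3. The example is described in section 4 and verified in section 5. Section 6 treats two coupling variables. The final section discusses some computational consequences.

## §2. The Linear Problem

Let $y$ be a $d$-vector of coupling variables, let $v_j(y)=D_jy-b_j$ be real-valued affine functions, and let $w_j>0$ $(j=1,\dots,k)$. A prime denotes transposition. Problem $P$ is:

Maximize

$$-c'y-\sum_{j=1}^k w_jz_j \tag{2.1}$$

subject to

$$s_j-z_j+D_jy=b_j\qquad(j=1,\dots,k), \tag{2.2}$$

$$y\ge0,\qquad s_j\ge0,\quad z_j\ge0\qquad(j=1,\dots,k). \tag{2.3}$$

In the notation of [6] we have $m_0=0$, $n_0=d$ and $B_j=(1,-1)$. The variables $s_j$ form the slack basis. Problem $P$ amounts to minimizing

$$c'y+\sum_{j=1}^k w_j\max\{0,v_j(y)\}$$

over $y\ge0$.

Both results rest on one property of the method. A block which is found to be non-optimal changes its contribution only if the next iterate confirms the violation. If the iterates cross the hyperplane $v_j=0$ in every cycle, the block keeps its contribution indefinitely and so stores one bit. In three dimensions such bits can be used up and restored in the manner of a counter (Lemmas 1 and 2). In the plane a simple geometric fact prevents this (Lemmas 5 and 6).

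## §3. The Algorithm

In a master problem each block is in one of three states.

- **Off.** The variable $s_j$ is basic and only $z_j\ge0$ is imposed. The block contributes $0$ to the cost.
- **On.** The variable $z_j$ is basic and only $s_j\ge0$ is imposed. The block contributes $w_jv_j(y)$.
- **Open.** The sign of the basic variable is imposed as well, as an "additional constraint". The block contributes $w_j\max\{0,v_j(y)\}$.

The master problem $M_t$ of cycle $t=1,2,\dots$ minimizes over $y\ge0$ the convex function $f_t$ obtained by adding these contributions to $c'y$. Let $y^t$ be its solution. The values of $s_j$ and $z_j$ are determined uniquely by $y^t$.

A block is *violated* if it is off and $v_j(y^t)>0$, or on and $v_j(y^t)<0$. If no block is violated, the method stops. Otherwise the state of each block in $M_{t+1}$ is given by Table 3.1.

| State in $M_t$ | $v_j(y^t)<0$ | $v_j(y^t)=0$ | $v_j(y^t)>0$ |
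|---|---|---|---|
| off | off | off | open |
| on | open | on | on |
| open | off | open | on |

*Table 3.1 – One cycle of the method*

The table follows from §3 of [6]. A violated block has its non-basic variable at zero, so step A adds a constraint (Case II). An open block is treated by step B. If its basic variable is positive, the constraint is canceled (Case 1). If its non-basic variable is positive, the two variables are exchanged and the constraint is canceled (Case 2). If both vanish, the constraint stays (Case 3). No choice arises, so all pivoting strategies coincide.

**Remark.** The restrictions $z_j\ge0$ and $z_j\ge v_j(y)$ are the two Benders cuts of block $j$. Table 3.1 therefore also describes the multicut method [2] when it is started with one cut per block, adds all violated cuts, and deletes all slack ones. Deletion of inactive cuts is familiar from [10].

## §4. The Case of Three Coupling Variables – An Example

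Fix $n\ge1$. We work with points $x=(\xi,\eta,\zeta)$ and introduce the variables $y$ at the end.

### The blocks

Define a linear map

$$\Phi(\xi,\eta,\zeta)=(-\xi/2,\ -2\zeta,\ 2\eta-2\zeta)$$

and a vector $a=(a_1,a_2,a_3)'$ of affine functions with linearly independent gradients:

$$
\begin{aligned}
a_1&=2-4\xi+2\eta-\zeta,\\
a_2&=5-4\xi-\eta+3\zeta,\\
a_3&=5-4\xi-\eta+11\zeta.
\end{aligned}
$$

Put $\alpha=(8,3,13)'$ and $\beta=(40,6,2)'$. Then

$$\alpha'a=96-96\xi+144\zeta,\qquad \beta'a=120-192\xi+72\eta, \tag{4.1}$$

so that $\beta'a(\Phi x)+\alpha'a(x)=216$ identically. Let $a^i(x)=a(\Phi^{-i}x)$, and let $G_i$ be the non-singular matrix whose columns are the gradients of $a^i_1,a^i_2,a^i_3$. The identity gives

$$G_i\beta+G_{i+1}\alpha=0. \tag{4.2}$$

Let $R_0=16$ and $R_i=48$ for $i\ge1$. There is one block $(i,l,r)$ for each *height* $0\le i\le n$, each $l=1,2,3$ and each *rank* $1\le r\le R_i$. Its function is

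$$v_{ilr}(x)=a^i_l(x)-r/48 .$$

Thus $k=144n+48$. The three functions of height $i$ and rank $r$ vanish at

$$p(i,r)=\Phi^i(1-r/192,\ 1,\ 0).$$

### The intended iterates

Take the complete binary tree of height $n$. Its nodes are the pairs $(i,q)$ with $0\le i\le n$ and $0\le q<2^{n-i}$. For $i\ge1$ the children of $(i,q)$ are $(i-1,2q)$ and $(i-1,2q+1)$.

Walk through the tree depth first, from left to right. A leaf is visited once. Any other node is visited three times: before, between and after its two subtrees. There are $2^{n+2}-3$ visits, and consecutive visits differ in height by one.

Write $\bar q=q\bmod16$. The visit to the leaf $(0,q)$ is given rank $\bar q+1$. For $i\ge1$, the $e$-th visit to $(i,q)$ is given rank $3\bar q+e$. Successive visits at height $i$ then have ranks $1,2,\dots,R_i,1,2,\dots$. The rank returns to $1$ only after the walk has been at height $i+5$, since this is necessary to pass from $(i,q)$ to $(i,q+1)$ when $16$ divides $q+1$.

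Let $N=2^{n+2}-2$ and

$$x^1=(2(-1)^{n+1},\,0,\,0).$$

Number the visits $t=2,\dots,N$, and put $x^t=p(i,r)$ if visit $t$ has height $i$ and rank $r$.

### The costs

Let $T$ be a sufficiently large integer, independent of $n$. For integers $i,q\ge0$ put

$$F(i,q)=T^{32i+2\bar q+1}.$$

When $(i,q)$ is understood we write $F=F(i,q)$ and, if $i\ge1$, $E=F(i-1,2q)$. These numbers depend on $q$ only through $\bar q$. They satisfy

$$F(i-1,2q+1)=T^2E,\qquad F\ge T^4E,\qquad E\ge T^{32(i-1)+1}. \tag{4.3}$$

Define 3-vectors $W(i,r)$ by $W(i,0)=0$ and, for $\bar q=0,\dots,15$,

$$
\begin{aligned}
W(0,\bar q+1)&=TF\beta,\\
W(i,3\bar q+1)&=F\beta+E\alpha,\\
W(i,3\bar q+2)&=F\beta+T^2E\alpha,\\
W(i,3\bar q+3)&=TF\beta\qquad\qquad(i\ge1).
\end{aligned}\tag{4.4}
$$

For large $T$ they increase strictly with $r$ in every component. Block $(i,l,r)$ is given the weight

$$w_{ilr}=W_l(i,r)-W_l(i,r-1)>0 .$$

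Finally, put $\tau(x)=\beta'a^n(x^1)-\beta'a^n(x)$, and define

$$y=(\tau+\eta,\ \tau+\zeta,\ \tau-\eta-\zeta),$$

$$c'y=\tfrac13F(n,0)(y_1+y_2+y_3)=F(n,0)\,\tau. \tag{4.5}$$

Since $\tau$ depends on $\xi$, this is an invertible affine change of variables. It takes $x^1$ to $y=0$.

By (4.1) we have $\beta'a^n(x^1)=120+384\cdot2^n$, whereas $\beta'a^n(x^t)\le120+192\cdot2^n+72$ for $t\ge2$. At the points $x^2,\dots,x^N$ it follows that $\tau\ge120\cdot2^n$. There also $|\eta|,|\zeta|\le2^n$, so these points have $y>0$.

## §5. Verification of the Example

We first determine the signs of the block functions along the walk, then the states of the blocks, and then the solutions of the master problems.

**Lemma 1.** *We have $v_{ilr}(p(i,r^*))=(r^*-r)/48$. For $m\ne0$ the number $v_{ilr}(p(i+m,r^*))$ is non-zero. Its sign is $(-1)^{m+1}$ for $m<0$, and is as follows for $1\le m\le5$:*

| $m$ | 1 | 2 | 3 | 4 | 5 |
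|---|---|---|---|---|---|
| $l=1$ | $+$ | $-$ | $+$ | $-$ | $-$ |
| $l=2,3$ | $+$ | $-$ | $-$ | $+$ | $-$ |

*The sign of $v_{ilr}(x^1)$ is $(-1)^{n-i}$.*

**Proof.** We have $\Phi^m(\xi,1,0)=((-\tfrac12)^m\xi,\ 2^m\omega_m)$, where $\omega_m=(1,0),(0,1),(-1,-1)$ for $m\equiv0,1,2\pmod 3$. Hence

$$v_{ilr}(p(i+m,r^*))=\Big(A_l-\frac r{48}\Big)-\Big(4-\frac{r^*}{48}\Big)\Big(-\frac12\Big)^m+2^m\kappa_{lm}.$$

Here $(A_1,A_2,A_3)=(2,5,5)$, and for $m\equiv0,1,2$ respectively,

$$\kappa_{1m}=2,-1,-1;\qquad \kappa_{2m}=-1,3,-2;\qquad \kappa_{3m}=-1,11,-10 .$$

The case $m=0$ is immediate. For the other cases, note that the first bracket lies in $[1,5]$ and the second in $[3,4]$.

- For odd $m\le-1$ the value is at least $1+6-5>0$.
- For even $m\le-2$ it is at most $5-12+11/4<0$.
- For $m=1$ it is at least $1+3/2-2>0$.
- For $m=2$ it is less than $A_l+4\kappa_{l2}<0$.
- For $m\ge3$ the first two terms total at most $11/2$ in absolute value and the last is at least $8$ in absolute value. The sign is therefore that of $\kappa_{lm}$.

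Finally, $v_{ilr}(x^1)=A_l-r/48+8(-1)^{n-i}2^i$. ∎

Start with all blocks off and apply Table 3.1 to the points $x^1,x^2,\dots$. This defines master problems $M_1,\dots,M_N$. It remains to show that $x^t$ does solve $M_t$.

Consider a block with function $v$ and weight $w$, and suppose $v(x^t)\ne0$. Call it *loaded* at time $t$ if in $M_t$ it is on, or is open with $v(x^t)>0$. Otherwise call it *unloaded*. Near $x^t$ a loaded block contributes $wv$ to $f_t$, and an unloaded block contributes $0$.

The block is open in $M_{t+1}$ if it is unloaded with $v(x^t)>0$, or loaded with $v(x^t)<0$. In the remaining cases it is on if loaded and off if unloaded. This gives the following rule.

> **(L)** If $v(x^t)$ and $v(x^{t+1})$ are both positive, the block is loaded at time $t+1$. If both are negative, it is unloaded. If their signs are opposite, its status does not change.

**Lemma 2.** *Let visit $t$ have height $i$ and rank $r$. The blocks of height $i$ have the following properties.*

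(a) *At time $t-1$, those of rank at least $r$ are unloaded.*

(b) *At time $t$, those of rank less than $r$ are loaded, those of rank $r$ are open, and the others are unloaded.*

(c) *If $t<N$, then at time $t+1$ the loaded ones are exactly those of rank at most $r$. If the walk descends at this step, this remains true as long as it stays below height $i$.*

**Proof.** We first deduce (b) and (c) from (a). By Lemma 1, the signs at times $t-1,t,t+1$ are $(+,+,+)$ for ranks below $r$ and $(+,-,+)$ for ranks above $r$. These blocks are covered by (L). For rank $r$ the signs are $(+,0,+)$. Such a block is violated at time $t-1$, is open in $M_t$ and $M_{t+1}$, and is loaded at time $t+1$. While the walk is below height $i$, the signs alternate and (L) changes nothing.

We prove (a) by induction over the visits at height $i$. If the walk arrives from below, the preceding visit at height $i$ had rank $r-1$, and (c) for that visit gives the assertion. For the first visit to the root, (a) holds because all blocks are off at time $1$.

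Otherwise consider the maximal stretch of visits above height $i$ which ends at time $t-1$. Fix $l$, and let $m_l=5$ if $l=1$ and $m_l=3$ if $l=2,3$. On the heights $i+1,\dots,i+m_l$ the signs of the blocks $(i,l,\cdot)$ alternate, except that the last two are both negative. A step within this range therefore loads none of these blocks, and a step from $i+m_l$ to $i+m_l-1$ unloads them all.

If the stretch reaches height $i+m_l$, we obtain (a) by considering its last visit at that height. If it does not, none of these blocks becomes loaded during the stretch, and there are two possibilities.

1. The stretch follows a visit at height $i$. It has not reached height $i+5$, so that visit had rank $r-1$. Then (c) for that visit gives (a).
2. The stretch is the initial descent from the root, so that $0<n-i<m_l$. The signs at $x^1$ and $x^2$ are $(-1)^{n-i}$ and $(-1)^{n-i+1}$. The blocks are unloaded at time $1$ and remain so. ∎

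**Theorem 1.** *For every $n\ge1$ there is a problem $P$ with three coupling variables, $k=144n+48$ blocks and rational coefficients of $O(k)$ bits each, on which the method of section 3, started from the slack basis, solves at least*

$$2^{n+2}-2>2^{k/144}$$

*master problems. Each of the first $2^{n+2}-2$ master problems has a unique optimal solution.*

**Proof.** We use the problem of section 4. The bound on its coefficients is clear from the definitions. Since $c>0$, the unique solution of $M_1$ is $y=0$, that is, $x^1$.

Let visit $t$ be to the node $(i,q)$ and have rank $r$. For $j\ne i$, let $\Lambda_j$ be the 3-vector whose $l$-th component is the total weight of the blocks $(j,l,\cdot)$ loaded at time $t$. By (4.5), the gradient of $c'y$ with respect to $x$ is $-F(n,0)G_n\beta$. Define $\theta$ by

$$G_i\theta=F(n,0)G_n\beta-\sum_{j\ne i}G_j\Lambda_j .$$

By Lemma 2(b), near $x^t$ the function $f_t$ equals a constant plus

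$$\sum_{l=1}^3\max\big\{(W_l(i,r-1)-\theta_l)\,v_{ilr},\ \ (W_l(i,r)-\theta_l)\,v_{ilr}\big\}.$$

The three functions $v_{ilr}$ are coordinates centered at $x^t$, and $f_t$ is convex. So $x^t$ is the unique solution of $M_t$ provided that, componentwise,

$$W(i,r-1)<\theta<W(i,r). \tag{5.1}$$

Let $F_j$ be the value of $F(\cdot,\cdot)$ at the ancestor of $(i,q)$ of height $j$, with $F_i=F$. For $j>i$, the latest visit at height $j$ was the first or second visit to that ancestor. Lemma 2(c), (4.3) and (4.4) give $\Lambda_j=F_j\beta+F_{j-1}\alpha$. By (4.2),

$$G_j\Lambda_j=F_jG_j\beta-F_{j-1}G_{j-1}\beta .$$

These terms telescope, and we obtain

$$\theta=F\beta-\sum_{j<i}G_i^{-1}G_j\Lambda_j. \tag{5.2}$$

By (4.4), at the first visit to any node the vector $W(i,r-1)$ is either $0$ or $(F/T)\beta$. For a leaf we have $\theta=F\beta$ and $W(0,r)=TF\beta$, so (5.1) holds.

Now let $i\ge1$. All constants implied below are independent of $n$, $t$ and $T$. For $j<i$,

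$$G_i^{-1}G_j=G_0^{-1}(\Phi^{i-j})'G_0=O(2^{i-j}),\qquad 0\le\Lambda_j\le W(j,R_j)=T^{32(j+1)}\beta .$$

The terms of (5.2) with $j\le i-2$ therefore total $O(T^{32(i-1)})$, which is $O(E/T)$ by (4.3).

It remains to consider $\Lambda_{i-1}$. At the first visit to $(i,q)$, apply Lemma 2(a) to the next visit, which is the first one to $(i-1,2q)$. This gives $0\le\Lambda_{i-1}\le(E/T)\beta$. At the second and third visits, apply Lemma 2(c) to the preceding visit. This gives $\Lambda_{i-1}=TE\beta$ and $\Lambda_{i-1}=T^3E\beta$ respectively. Since $-G_i^{-1}G_{i-1}\beta=\alpha$, we have the following values.

| Visit | $W(i,r-1)$ | $\theta$, up to $O(E/T)$ | $W(i,r)$ |
|---|---|---|---|
| first | $0$ or $(F/T)\beta$ | $F\beta$ | $F\beta+E\alpha$ |
| second | $F\beta+E\alpha$ | $F\beta+TE\alpha$ | $F\beta+T^2E\alpha$ |
| third | $F\beta+T^2E\alpha$ | $F\beta+T^3E\alpha$ | $TF\beta$ |

As $\alpha,\beta>0$ and $F\ge T^4E$, condition (5.1) holds in each row once $T$ exceeds an absolute constant.

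By Lemmas 1 and 2(a), the three blocks belonging to visit $t$ are violated at time $t-1$. So the method does not stop before cycle $N$, and by induction its first $N$ iterates are $x^1,\dots,x^N$. ∎

**Remark 1.** The example has an optimal solution, but its feasible domain is unbounded, whereas [6] assumes a bounded one. To meet this assumption, give each block a second row

$$s_j+z_j+y_1+y_2+y_3+\sigma_j=T_0$$

with a basic slack $\sigma_j\ge0$. For large $T_0$ these slacks are positive at all $N$ iterates. Their sign restrictions are then not imposed in these cycles, and the master problems are unchanged.

**Remark 2.** The lower bound also holds for a strictly concave objective. If a linear program has a unique optimum, its objective deteriorates at least linearly with the distance from that point. Subtracting a sufficiently small multiple of the sum of squares of all variables from (2.1) therefore changes none of the first $N$ master solutions.

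**Remark 3.** Each of the $N$ iterates is the intersection of three independent planes, and the verification uses finitely many strict inequalities. The lower bound consequently persists under all sufficiently small perturbations of $c$, $w_j$, $D_j$ and $b_j$.

## §6. The Case of Two Coupling Variables

We return to an arbitrary problem $P$, with arbitrary initial states.

**Definition.** A run is *non-degenerate* if every master problem $M_t$ has a unique solution $y^t$, and at most $d$ of the $k+d$ functions $v_j$, $y_i$ vanish at $y^t$.

Provided the first master problem is bounded, this holds for data in general position. It suffices that no $d+1$ of these functions have a common zero, and that no vector $c+\sum_{j\in S}w_jD_j'$ lies in the span of $d-1$ of their gradients. By Remark 3, the exponential bound holds for such data too.

**Lemma 3.** *In a non-degenerate run, the functions vanishing at $y^t$ have linearly independent gradients, and every block with $v_j(y^t)=0$ is open in $M_t$. The values $V_t=f_t(y^t)$ increase strictly.*

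**Proof.** Consider the vanishing coordinates and the vanishing functions of open blocks. If their gradients did not span $\mathbb R^d$, then $f_t$ would be affine, hence constant, on a short feasible segment with midpoint $y^t$. This contradicts uniqueness. So these functions number at least $d$. They are therefore all the vanishing functions, and their gradients form a basis.

For the last assertion we follow Lemma 2 and Remark 1 of [6]. Let $\tilde f$ arise from $f_t$ by making only the changes in the last row of Table 3.1. It is convex and agrees with $f_t$ near $y^t$, so $y^t$ is its unique minimizer. Opening the violated blocks gives $f_{t+1}\ge\tilde f$, with strict inequality at $y^t$. ∎

In particular no master problem is repeated. A non-degenerate run thus has at most $3^k$ cycles, and the order $2^{\Theta(k)}$ in Theorem 1 is the largest possible for such runs.

The optimality conditions for $M_t$ provide multipliers such that, identically in $y$,

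$$c'y+\sum_j\mu_j^tv_j(y)-\sum_i\nu_i^ty_i=V_t. \tag{6.1}$$

Here $0\le\mu_j^t\le w_j$, $\nu_i^t\ge0$ and $\nu_i^ty_i^t=0$. We have $\mu_j^t=0$ if block $j$ is off, or is open with $v_j(y^t)<0$. We have $\mu_j^t=w_j$ if it is on, or is open with $v_j(y^t)>0$.

From now on let $d=2$ and $K=2k+2$. We call the $K$ functions $v_j,-v_j,y_1,y_2$ *moves*, distinguishing them by their labels. At time $t$, the move $v_j$ is *available* if $\mu_j^t<w_j$, the move $-v_j$ if $\mu_j^t>0$, and the move $y_i$ if $\nu_i^t>0$.

For $t\ge2$, *step $t$* is the passage from $y^{t-1}$ to $y^t$. It *uses* $v_j$ if $\mu_j$ increases, $-v_j$ if $\mu_j$ decreases, and $y_i$ if $\nu_i$ decreases. Subtracting two identities (6.1) gives

$$\sum_{h\text{ used}}\delta_h\,h(y)=V_t-V_{t-1}+\gamma'y, \tag{6.2}$$

where $\delta_h>0$ and $\gamma_i=\max\{0,\nu_i^t-\nu_i^{t-1}\}$. The step is called *free* if $\gamma=0$, and a *boundary step* otherwise.

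**Lemma 4.** *Let $t\ge2$.*

(a) *A move used in step $t$ is available at time $t-1$, and is non-negative at $y^{t-1}$ and $y^t$.*

(b) *If $h$ is available at time $t$ and $h(y^t)>0$, then $h(y^{t-1})<0$.*

(c) *Suppose $h$ is available at time $t$ but not at time $t-1$. If $h=\pm v_j$, then $h\le0$ at $y^{t-1}$ and $y^t$. If $h=y_i$, then step $t$ is a boundary step.*

**Proof.** The assertions about the moves $y_i$ follow from the definitions and from $\nu_i^ty_i^t=0$. By symmetry we may take $h=v_j$.

(a) Here $\mu_j^{t-1}<\mu_j^t$, so $h$ is available at time $t-1$. The block is not off in $M_t$, since $\mu_j^t>0$. It is on in neither $M_{t-1}$ nor $M_t$, since either would imply $\mu_j^{t-1}=w_j$. So it is open in $M_t$, and Table 3.1 gives $v_j(y^{t-1})\ge0$. Also $\mu_j^t>0$ gives $v_j(y^t)\ge0$.

(b) If $v_j(y^{t-1})\ge0$, the block is not off in $M_t$, by Table 3.1 and Lemma 3. Then $v_j(y^t)>0$ forces $\mu_j^t=w_j$.

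(c) The move $-h$ is used in step $t$, so (a) applies to it. ∎

The next statement is the one that fails in three dimensions.

**Lemma 5.** *Let $L,P_1,P_2,P_3$ be points in the plane, with $L$ outside the convex hull of the $P_i$. There is a point $P^*$ such that $h(P^*)\le0$ for every affine function $h$ which satisfies $h(L)\ge0$ and has $h(P_i)\le0$ for at least two indices $i$.*

**Proof.** The $P_i$ lie in an open half-plane whose boundary passes through $L$. Order them by angle as seen from $L$. The ray from $L$ through the middle one meets each of the segments $P_1P_2$, $P_1P_3$, $P_2P_3$. Choose a point of the ray on each segment, and let $P^*$ be the one farthest from $L$.

A function $h$ as in the statement is non-negative at $L$ and non-positive at one of the chosen points, which differs from $L$. It is therefore non-positive at all farther points of the ray. ∎

**Lemma 6.** *A sequence of consecutive free steps has length at most $K^3$.*

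**Proof.** The affine functions on the plane form a space of dimension three. By (6.2) and Carathéodory's theorem, each free step $t$ has a set $C_t$ of at most three used moves with a positive combination identically equal to $1$. It suffices to show that these sets are distinct along the sequence.

Fix a step $t_0$ of the sequence. Let $H$ be the set of moves which are non-negative at both $y^{t_0-1}$ and $y^{t_0}$. We claim that for every $t\ge t_0$ in the sequence there is a point $X_t$ with

$$h(X_t)\le0\quad\text{for all }h\in H\text{ available at time }t. \tag{6.3}$$

By Lemma 4(b) we may take $X_{t_0}=y^{t_0}$.

Suppose $X_{t-1}$ is given. Some $g\in C_t$ is positive at $X_{t-1}$. As $g$ is available at time $t-1$, it does not belong to $H$. Hence $g(L)<0$ for $L=y^{t_0-1}$ or for $L=y^{t_0}$. Since $g$ is non-negative at $X_{t-1}$, $y^{t-1}$ and $y^t$, the point $L$ lies outside their convex hull.

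Let $h\in H$ be available at time $t$. Then $h(L)\ge0$. If $h$ was available at time $t-1$, it is non-positive at $X_{t-1}$ and, by Lemma 4(b), at one of $y^{t-1},y^t$. If it was not, it is non-positive at both $y^{t-1}$ and $y^t$, by Lemma 4(c). Lemma 5 now supplies $X_t$, proving the claim.

We have $C_{t_0}\subseteq H$, and at every point some member of $C_{t_0}$ is positive. By (6.3), its members are not all available at any time $t\ge t_0$ of the sequence. No later step of the sequence can therefore use them all. ∎

**Theorem 2.** *If $P$ has at most two coupling variables, every non-degenerate run of the method of section 3 ends after at most $(2k+2)^5$ cycles.*

**Proof.** If $d=1$, add a second coupling variable of cost $1$ which occurs in no block. So let $d=2$.

Consider a boundary step $t$. Apply Carathéodory's theorem to the gradients in (6.2). This gives a set $C_t$ of one or two used moves with a positive combination equal to $\varepsilon+\gamma'y$, for some constant $\varepsilon$. Since $\gamma'y^t=0$, Lemma 4(a) gives $\varepsilon\ge0$.

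If $\varepsilon=0$, all members of $C_t$ vanish at $y^t$. We then have a linear relation among the gradients of functions vanishing there. It is non-trivial, because a coordinate with $\gamma_i>0$ is not a used move. This contradicts Lemma 3. Hence $\varepsilon>0$, and

$$\text{at every point }y\ge0\text{ some member of }C_t\text{ is positive.} \tag{6.4}$$

We distinguish two cases.

*Case I: $C_t$ contains neither $y_1$ nor $y_2$.* Some member is positive at $y^t$. By Lemma 4(a) and (b), it is not available at time $t$.

Suppose that $t^*>t$ is the first later time at which all members are available. One of them has just become available, so it is non-positive at $y^{t^*-1}$ and $y^{t^*}$. By (6.4) there is a second member, and it is positive at both points. This contradicts Lemma 4(b).

So the sets $C_t$ of Case I are distinct throughout the run. There are at most $2k+\binom{2k}{2}=k(2k+1)$ such steps.

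*Case II: $C_t$ contains a coordinate $y_i$.* Let $Y_i=\{y\ge0:y_i=0\}$. By (6.4), $C_t=\{y_i,h_t\}$, where $h_t=\pm v_j$ is positive on all of $Y_i$. Since $y_i$ is used, we have $y^{t-1}\in Y_i$ and $\gamma_i=0$. Thus $\gamma_{3-i}>0$ and $y^t\in Y_{3-i}$. Every step of Case II therefore has an endpoint on each half-axis.

Such a step cannot directly follow a free step. Indeed, if $t\ge3$, then Lemma 4(b) at time $t-1$ gives $h_t(y^{t-2})<0$. So $y^{t-2}\notin Y_i$, whence $\nu_i^{t-2}=0<\nu_i^{t-1}$, and step $t-1$ is a boundary step.

Next, the moves $h_t$ in a sequence of consecutive steps of Case II are distinct. Suppose $h_t=h_{t^*}=h$ with $t<t^*$, and let $i$ be the index belonging to step $t$. By Lemma 4(c), a move positive on $Y_i$ cannot become available in a step of Case II. So $h$ is available at all times from $t-1$ to $t^*-1$.

Lemma 4(a) and (b) then give $h(y^t)=0$. As $h_{t+1}(y^t)>0$, we must have $t^*\ge t+2$. Also $y^t\notin Y_i$, so $y^{t+1}\in Y_i$ and $h(y^{t+1})>0$. This contradicts Lemma 4(b) at time $t+1$. A sequence of consecutive steps of Case II thus has length at most $2k$.

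The steps of Case I divide the run into at most $k(2k+1)+1\le K^2/2$ parts. Each part consists of at most $2k$ steps of Case II followed by at most $K^3$ free steps. The total number of steps is therefore at most

$$\tfrac12K^2\,(1+2k+K^3)<K^5 .$$

The number of cycles exceeds the number of steps by one. ∎

## §7. Computational Aspects

The weights in the example span an exponential range, and this cannot be avoided. Suppose the data are integers of absolute value at most $\Delta$, with $d$ fixed. By Cramer's rule, the numerators and denominators of the values $V_t$ are bounded by a polynomial in $k$ and $\Delta$. By Lemma 3, so is the length of a non-degenerate run. Theorem 1 is thus compatible with the modest cycle counts observed in [6] on random problems.

The example also depends on the immediate cancellation of additional constraints. Deferring their removal is mentioned in §7 of [6] as a convenience, but it can change the worst case. Suppose that an open block is closed only when $v_j(y^{t-1})$ and $v_j(y^t)$ have the same non-zero sign. Lemma 3 remains valid. In a non-degenerate run, for $t\ge2$, a block is then off in $M_{t+1}$ exactly when both values are negative, and on exactly when both are positive. So $M_{t+1}$ is determined by the pair $(y^{t-1},y^t)$, and the run has at most

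$$\binom{k+d}{d}^2+2$$

cycles. On problem $P$, one remembered iterate restores a polynomial bound for every fixed $d$.

Theorem 1 does not cover the variant, noted at the end of §3 of [6], which treats only one block per cycle. Theorem 2 is confined to the blocks (2.2) and to linear objectives. We do not know whether its exponent is sharp, or whether larger blocks can force every strategy to take exponentially many cycles with only two coupling variables.
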